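# The sharp iteration exponent of interior penalty path following for double obstacle problems with sectorial M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case number of Newton steps needed to follow the logarithmic interior penalty path of an $n$-dimensional double obstacle problem. We assume that the Jacobian has non-positive off-diagonal entries and is bounded below entrywise by a positive definite, possibly unsymmetric, matrix whose numerical range lies in a sector of half-angle $\theta$. A Newton method that lowers the penalty parameters of the two obstacles alternately is shown to halve both in $\mathcal O(n^{\pi/(3\pi-2\theta)})$ steps. The constant is absolute for affine problems and otherwise depends on one explicit measure of the nonlinearity. For every $\theta\in[0,\pi/2]$, this order is optimal among methods whose iterates trace a polygon on which the complementarity products stay within a fixed ratio of one another. The exponent is attained, with rough obstacles, by the shifted Grünwald matrices, which include the one-dimensional Laplacian. When the skew-symmetric part is of lower order, $\mathcal O(n^{1/3}\log^{2/3}n)$ steps suffice.

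*Keywords:* double obstacle problem, interior penalty method, M-matrix, numerical range, iteration complexity, lower bound.

## 1. Introduction

Contact problems, stopping games and investment models with transaction costs lead to differential equations whose solutions are confined between two obstacles. Their discretizations have the following form.

**Problem 1.1.** *Given $b<c$ in $\mathbb R^n$ and $f:[b,c]\to\mathbb R^n$, find $x\in[b,c]$ and $s^-,s^+\ge0$ such that*
$$f(x)=s^--s^+,\qquad (x-b)^\top s^-=(c-x)^\top s^+=0 .$$

Wang [17] approximates this problem by an interior penalty equation. After elimination of the multiplier it reads
$$f(x)-\frac{\mu}{x-b}+\frac{\mu}{c-x}=0. \tag{1}$$
Here and below, products, quotients and inequalities of vectors are componentwise. For strongly monotone $f$, that paper establishes unique solvability and an error of order $\mu^{1/2}$. It also shows that, for the usual discretizations, a Newton step reduces to one $n\times n$ M-matrix system, which is generally unsymmetric. The number of Newton steps is not estimated, although it determines the cost of the method for large $n$.

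For monotone linear complementarity problems, the classical bound is $\mathcal O(\sqrt n)$ steps per halving of $\mu$ [9]. The recent analysis in [11] improves the dependence on the departure from monotonicity, but retains $\sqrt n$ in the monotone case. Vladu [15] obtained the exponent $1/3$ for a *symmetric* M-matrix and *one* obstacle. Liu, Sidford and Tu [10] reached a polylogarithmic count for the related M-matrix scaling problem, and note that their argument fails for the obstacle problem. Polynomial lower bounds are known for linear programs [13, 14]. To our knowledge, it has been open whether $1/3$ is optimal for M-matrices, and whether an exponent below $1/2$ survives without symmetry or with a second obstacle.

In this work we show that the answer is governed by the half-angle $\theta$ of a sector containing the numerical range. Under the assumptions of Section 2, the penalty parameter can be reduced from $\mu_0$ to $\mu\le\mu_0/2$ in
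$$\mathcal O\Big(n^{\frac{\pi}{3\pi-2\theta}}\,\log\frac{\mu_0}{\mu}\Big) \tag{2}$$
Newton steps. The exponent increases from $1/3$ for symmetric matrices to $1/2$ when the angle is unrestricted. For affine $f$ the constant is absolute, so the condition number, which grows under mesh refinement, does not enter it. For nonlinear $f$ it depends on a quantity that is mesh independent for the tests in [17].

We also prove a matching lower bound for every $\theta$, with no logarithmic loss, over as many as $\sqrt n$ successive reductions by a suitable fixed factor. It applies to every polygon in a fixed two-sided neighbourhood of the penalty path, whatever search directions produce it. It does not apply to algorithms of other kinds, such as the combinatorial method for graph Laplacians in [3].

The upper bound has two ingredients. First, the solution of (1) need not be monotone in $\mu$. We restore monotonicity by giving each obstacle its own parameter and lowering the two alternately. Second, we bound a sum of cubes of relative step lengths, as in [15]. The telescoping energy argument used there needs symmetry, and we replace it by complex interpolation.

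Section 2 introduces the two-parameter penalty equation, and Section 3 estimates the variation of its solution. Section 4 analyses Newton's method, in exact arithmetic. Section 5 constructs the worst-case examples.

## 2. The interior penalty method

We make the following assumptions.

**A1.** $f$ is continuously differentiable on $[b,c]$, and the off-diagonal entries of $\nabla f(x)$ are non-positive. There are a matrix $A$ and $\alpha>0$ such that $\nabla f(x)\ge A$ entrywise and $\zeta^\top A\zeta\ge\alpha\|\zeta\|_2^2$ for all $\zeta\in\mathbb R^n$.

**A2.** For some $\theta\in[0,\pi/2]$ and $\lambda\ge0$, we have $|\arg \zeta^*(A+\lambda I)\zeta|\le\theta$ for all non-zero $\zeta\in\mathbb C^n$.

**A3.** For some $L\ge0$, we have $\|f(x+h)-f(x)-\nabla f(x)h\|_2\le L\|h\|_4^2$ whenever $x,x+h\in[b,c]$.

The main case, to which (2) refers, is $\lambda=0$. A positive shift is used only in Corollary 4.3. Given A1, Assumption A2 always holds with $\lambda=0$ and some $\theta<\pi/2$, so it only names the angle.

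We use the following standard facts [2]. A positive definite real matrix with non-positive off-diagonal entries is an M-matrix and has a non-negative inverse. The entries of the inverse do not increase when a non-negative diagonal matrix is added, or when one passes to a principal submatrix.

Let $\mathbf 1$ denote a vector of ones. Fix $W$ such that some vector $v$ satisfies
$$c-b\le v\le W\mathbf 1,\qquad Av\ge0. \tag{3}$$
A large multiple of $A^{-1}\mathbf 1$ can always serve as $v$. If $A\mathbf 1\ge0$, we may take $W=\|c-b\|_\infty$. Put
$$\gamma=\frac{2\theta}{\pi},\qquad K=1+\frac{LW}{\alpha}.$$
The exponent in (2) is $1/(3-\gamma)$, and $K=1$ for affine $f$.

For example, let $A$ be a positive definite M-matrix. Then the assumptions hold for $f(x)=Ax+(\phi_i(x_i))_i$ whenever each $\phi_i$ is non-decreasing with a Lipschitz derivative. This includes both tests in [17].

Assumption A1 gives
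$$\zeta^\top\nabla f\,\zeta\ge|\zeta|^\top\nabla f\,|\zeta|\ge|\zeta|^\top A|\zeta|\ge\alpha\|\zeta\|_2^2.$$
Thus $f$ is strongly monotone, and Problem 1.1 has a unique solution $x^*$.

Write $\ell=x-b$, $u=c-x$, $p=(\ell,u)$, $s=(s^-,s^+)$ and $z=(x,s)$. For a *target* $m=(\mu\mathbf 1,\nu\mathbf 1)$ with $\mu,\nu>0$, consider
$$r(z):=f(x)-s^-+s^+=0,\qquad ps=m,\qquad p,s>0. \tag{4}$$
For $\mu=\nu$ this is equation (1).

**Lemma 2.1.** *Equation (4) has a unique solution $z(m)$.*

*Proof.* The map $x\mapsto x-\mu/\ell+\nu/u$ is a homeomorphism from the open box onto $\mathbb R^n$. Let $\Phi$ be its inverse. By Brouwer's theorem, $x\mapsto\Phi(x-f(x))$ has a fixed point in $[b,c]$. This point is interior and solves $f(x)-\mu/\ell+\nu/u=0$. The left-hand side is strongly monotone, which gives uniqueness. □

Dividing $f,s,m,A,\alpha,\lambda,L$ by the same positive number leaves $x,\theta,W,K$ and $\lambda/\alpha$ unchanged. Parameters in an interval $[\bar\mu,2\bar\mu]$ may therefore be assumed to lie in $[1,2]$. Also, replacing $f(x)$ by $-f(-x)$ and $[b,c]$ by $[-c,-b]$ exchanges the two obstacles. Hence it suffices to vary $\mu$ with $\nu$ fixed.

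**Lemma 2.2.** *Fix $\nu\in[1,2]$ and $1\le\mu'\le\mu\le2$. Let $x',x$ be the corresponding solutions, and put $h=x-x'$ and $\tau=\mu-\mu'$. Then $h\ge0$,*
$$\Big(A+\operatorname{diag}\Big(\frac1{\ell\ell'}+\frac1{uu'}\Big)\Big)h\le\frac{\tau}{\ell}, \tag{5}$$
*and*
$$\|h\|_\infty\le W\tau,\qquad \|h\|_2\le\tau\sqrt{n/\alpha}. \tag{6}$$

*Proof.* Let $J$ be the mean of $\nabla f$ over the segment from $x'$ to $x$. Subtracting the two penalty equations gives
$$\Big(J+\operatorname{diag}\Big(\frac{\mu'}{\ell\ell'}+\frac{\nu}{uu'}\Big)\Big)h=\frac\tau\ell .$$
The matrix is an M-matrix, so $h\ge0$. Now (5) follows from $J\ge A$ and $\mu',\nu\ge1$.

By (3), the vector $\tau v$ satisfies the reverse of (5). Hence $h\le\tau v$. Finally, multiplying (5) by $h^\top$ and using $\ell'\le\ell$ gives
$$\alpha\|h\|_2^2+\|h/\ell\|_2^2\le\tau\sqrt n\,\|h/\ell\|_2 .$$
This implies the second bound in (6). □

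## 3. Variation of the penalty path

We begin with an inequality for sectorial matrices. Related sublinear estimates for nested Galerkin approximations are due to Feischl [5] and Gantumur [6]. Embedding a sectorial form in a holomorphic family that contains symmetric forms is a classical device; see, for example, [16].

**Lemma 3.1.** *Suppose that $\operatorname{Re}\zeta^*B\zeta>0$ and $|\arg\zeta^*B\zeta|\le\theta$ for all $\zeta\ne0$. Let $0=D_0\le D_1\le\dots\le D_k$ be real diagonal matrices. For $d\neq0$ put $y_j=(B+D_j)^{-1}d$ and $E_j=\operatorname{Re}d^*y_j$. Then*
$$\Sigma:=\sum_{j=1}^k y_j^*(D_j-D_{j-1})y_j\le 3E_0^{1-\gamma}(E_1+\dots+E_k)^\gamma .$$

*Proof.* The $j$th term of $\Sigma$ is at most $\operatorname{Re}y_j^*(B+D_j)y_j=E_j$. Therefore
$$\Sigma\le E_1+\dots+E_k. \tag{7}$$
If $B$ is Hermitian, then
$$E_{j-1}=\max_y\{2\operatorname{Re}d^*y-y^*(B+D_{j-1})y\}\ge E_j+y_j^*(D_j-D_{j-1})y_j,$$
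and summation gives
$$\Sigma\le E_0. \tag{8}$$
These two inequalities settle the cases $\theta=\pi/2$ and $\theta=0$.

Let $0<\theta<\pi/2$, and write $B=H+iY$ with $H,Y$ Hermitian. By the sector condition, the matrices
$$P_\pm=\tfrac12\big(H/\cos\theta\pm Y/\sin\theta\big)$$
are positive semidefinite. Their sum is positive definite. Define $B(w)=wP_++w^{-1}P_-$ for $\operatorname{Re}w>0$. This matrix has positive definite Hermitian part, is Hermitian for real $w$, and satisfies $B(e^{i\theta})=B$.

Put $y_j(w)=(B(w)+D_j)^{-1}d$. With the constants $E_0$ and $E=E_1+\dots+E_k$, define the holomorphic vector function
$$F(w)=\Big((D_j-D_{j-1})^{1/2}y_j(w)\Big)_{j=1}^k\,\exp\Big(-\frac{d^*y_0(w)}{2E_0}-\frac{\sum_{j=1}^k d^*y_j(w)}{2E}\Big).$$
Each $d^*y_j(w)$ has positive real part, and $te^{-t/E}\le E/e$ for $t\ge0$. Applying (7) to $B(w)$ therefore gives $\|F(w)\|_2^2\le E/e$ throughout the half-plane. In the same way, (8) gives $\|F(w)\|_2^2\le E_0/e$ for real $w$.

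Apply the three-lines theorem in the variable $\log w$ on $0\le\arg w\le\theta'$, and let $\theta'\uparrow\pi/2$. We obtain
$$e^{-2}\Sigma=\|F(e^{i\theta})\|_2^2\le e^{-1}E_0^{1-\gamma}E^\gamma .$$
Since $e<3$, the lemma follows. □

In the notation of Lemma 2.2, we measure the distance between two solutions by
$$\delta(\mu',\mu)=\big(\|h/\ell\|_3^3+\|h/u'\|_3^3\big)^{1/3}.$$

**Theorem 3.2.** *Let A1 and A2 hold, and fix $\nu\in[1,2]$. For any $1\le\mu_0<\mu_1<\dots<\mu_k\le2$,*
$$\sum_{j=1}^k\delta(\mu_{j-1},\mu_j)\le\big(54(1+\lambda/\alpha)\,n\,k^\gamma\big)^{1/3}. \tag{9}$$

*Proof.* In this proof, $x_j,\ell_j,u_j$ denote the vectors belonging to $\mu_j$. Put
$$h_j=x_j-x_{j-1},\qquad\tau_j=\mu_j-\mu_{j-1},\qquad v_j=h_j/\tau_j.$$
For $1\le j\le k$ let
$$V_j=\operatorname{diag}\frac1{\ell_j\ell_{j-1}},\qquad U_j=\operatorname{diag}\frac1{u_ju_{j-1}},$$
and set $V_{k+1}=\operatorname{diag}(\ell_k^{-2})$ and $U_0=0$. The vectors $\ell_j$ increase with $j$ and the $u_j$ decrease. Thus $V_{j+1}\le\operatorname{diag}(\ell_j^{-2})$ and $U_{j-1}\le\operatorname{diag}(u_{j-1}^{-2})$, and so
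$$V_j-V_{j+1}\ge\operatorname{diag}(h_j/\ell_j^3),\qquad U_j-U_{j-1}\ge\operatorname{diag}(h_j/u_{j-1}^3). \tag{10}$$
With $d=1/\ell_0$, inequality (5) gives
$$(A+V_j+U_j)v_j\le d. \tag{11}$$

Let $A_0=A+V_{k+1}$ and $E=d^\top A_0^{-1}d$. We first show that $E\le9n$. The penalty equations and the bound $f(x_k)-f(x_0)\ge A(x_k-x_0)$ yield
$$d\le\frac{\mu_0}{\ell_0}=f(x_0)+\frac\nu{u_0}\le\frac{\mu_k}{\ell_k}-A(x_k-x_0)\le\frac3{\ell_k}-A_0(x_k-x_0).$$
The last step uses $x_k-x_0\le\ell_k$. Let $\tilde y=A_0^{-\top}d\ge0$, so that $\tilde y^\top A_0\tilde y=E$. Multiplying the display by $\tilde y^\top$ gives
$$E\le3\tilde y^\top(1/\ell_k)\le3\sqrt n\,\|\tilde y/\ell_k\|_2\le3\sqrt{nE}.$$
Hence $E\le 9n$.

Next let $y=A_0^{-1}d$, $B=A_0+\lambda I$ and $d'=By=d+\lambda y\ge0$. The matrix $B$ satisfies the hypotheses of Lemma 3.1, and
$$E_0:=d'^\top B^{-1}d'=y^\top By\le9(1+\lambda/\alpha)n.$$
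From (11) we have $0\le v_j\le y$. Adding $\lambda v_j\le\lambda y$ to (11) then gives
$$v_j\le(B+V_j-V_{k+1})^{-1}d',\qquad v_j\le(B+U_j)^{-1}d' .$$

Apply Lemma 3.1 with right-hand side $d'$ to the two increasing sequences $D_j=V_{k+1-j}-V_{k+1}$ and $D_j=U_j$. In both cases $E_j\le E_0$, because $B$ is an M-matrix and $d'\ge0$. Together with (10), this yields
$$\sum_j\frac{\delta(\mu_{j-1},\mu_j)^3}{\tau_j^2}\le\sum_jv_j^\top(V_j-V_{j+1}+U_j-U_{j-1})v_j\le6k^\gamma E_0 .$$
Since $\sum_j\tau_j\le1$, Hölder's inequality gives (9). □

## 4. Newton's method for (4)

In this section $C$ denotes absolute constants. For a target $m$ let $\underline m=\min\{\mu,\nu\}$. For a point $z$ with $p,s>0$, define its proximity to $m$ by
$$\psi(z,m)^2=\frac{\|ps-m\|_2^2}{\underline m^2}+\frac{\|r(z)\|_2^2}{\alpha\,\underline m}.$$
The Newton direction $\Delta z$ at $z$ for a new target $m'=(\mu'\mathbf 1,\nu'\mathbf 1)$ solves
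$$\nabla f(x)\Delta x-\Delta s^-+\Delta s^+=-r(z),\qquad s\,\Delta p+p\,\Delta s=m'-ps, \tag{12}$$
where $\Delta p=(\Delta x,-\Delta x)$. As in [17], elimination leaves one M-matrix system:
$$\Big(\nabla f(x)+\operatorname{diag}\Big(\frac{s^-}{\ell}+\frac{s^+}{u}\Big)\Big)\Delta x=-f(x)+\frac{\mu'}\ell-\frac{\nu'}u. \tag{13}$$
Define
$$\chi(m')^2=\frac{\|\Delta p\,\Delta s\|_2^2}{(\underline m')^2}+\frac{L^2\|\Delta x\|_4^4}{\alpha\,\underline m'}.$$
Both $\psi$ and $\chi$ are invariant under the scaling of Section 2.

Let $\beta=\beta_0/K$, where $\beta_0\le1/100$ is an absolute constant fixed in Lemma 4.1. The following algorithm is a target-following method in the sense of [8], with the largest-step rule of [7].

**Algorithm Alternating Newton**

**Step 1.** Set $x=(b+c)/2$ and choose $\mu_0>0$ with $\mu_0\ge\|(c-b)f(x)\|_2/\beta$. Set $s^\mp=2\mu_0/(c-b)\pm f(x)/2$ and $\mu=\nu=\mu_0$.

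**Step 2.** Set $\bar\mu=\mu/2$.

**Step 3.** While $\mu>\bar\mu$, find the smallest $\mu'\in[\bar\mu,\mu]$ for which $m'=(\mu'\mathbf 1,\nu\mathbf 1)$ satisfies $\chi(m')\le\beta$. Replace $z$ by $z+\Delta z$ and $\mu$ by $\mu'$.

**Step 4.** Lower $\nu$ to $\bar\mu$ in the same way, keeping $\mu$ fixed.

**Step 5.** Stop if $\mu$ is below the prescribed tolerance. Otherwise return to Step 2.

The matrix in (13) does not depend on $m'$. Thus $\Delta z$ is affine in the moving parameter, and one step requires one matrix and two right-hand sides. The test $\chi\le\beta$ reduces to a scalar polynomial inequality of degree at most five. The algorithm does not use $\theta$ or $\lambda$.

The starting point has $r=0$ and $\psi\le\beta$. Suppose that $\psi(z,m)\le\beta$ and $\chi(m')\le\beta$. For $0\le t\le1$, the vector
$$(p+t\Delta p)(s+t\Delta s)=(1-t)ps+tm'+t^2\Delta p\,\Delta s \tag{14}$$
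lies between $1-\beta$ and $1+\beta$ times $(1-t)m+tm'$. Hence $p$ and $s$ stay positive along the step. By A3, $\psi(z+\Delta z,m')\le\chi(m')\le\beta$, so the proximity bound is preserved.

**Lemma 4.1.** *There is an absolute choice of $\beta_0$ for which the following holds. Let $m=(\mu\mathbf 1,\nu\mathbf 1)$ and $m'=(\mu'\mathbf 1,\nu\mathbf 1)$, with parameters as in Lemma 2.2. If $\psi(z,m)\le\beta$ and*
$$\delta(\mu',\mu)+n^{1/4}(\mu-\mu')\le\beta, \tag{15}$$
*then $\chi(m')\le\beta/2$.*

*Proof.* The entries of $g=ps$ lie in $[1/2,3]$. For a direction $d=(d_x,d_s)$ put $d_p=(d_x,-d_x)$ and
$$N_2(d)=\|d_p/p\|_2+\|d_s/s\|_2+\sqrt\alpha\,\|d_x\|_2,$$
$$N_4(d)=\|d_p/p\|_4+\|d_s/s\|_4+(\sqrt\alpha/W)^{1/2}\|d_x\|_4 .$$
Since $\|d_x\|_4^2\le\|d_x\|_\infty\|d_x\|_2\le W\|d_p/p\|_2\|d_x\|_2$, we have $N_4\le2N_2$. The definitions also give
$$\|d_pd_s\|_2+L\|d_x\|_4^2/\sqrt\alpha\le CK\,N_4(d)^2. \tag{16}$$
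Let $z^0=z(m)$ and $z^1=z(m')$.

*Distance from $z$ to $z^0$.* Put $\xi=p^0/p$, $\rho=m/g-1$ and $t=(\xi-1)/\sqrt\xi$. Then $s^0/s=(1+\rho)/\xi$, $\|\rho\|_2\le4\beta$ and $\xi^{\pm1/2}\le1+|t|$. Evaluating $(p^0-p)^\top(s^0-s)$ in two ways gives
$$\sum_i g_i\Big(\frac{\rho_it_i}{\sqrt{\xi_i}}-t_i^2\Big)=(x^0-x)^\top\big(f(x^0)-f(x)+r(z)\big)\ge\frac\alpha2\|x^0-x\|_2^2-\beta^2 .$$
Therefore
$$\tfrac12\|t\|_2^2+\tfrac\alpha2\|x^0-x\|_2^2\le12\beta\|t\|_2(1+\|t\|_2)+\beta^2.$$
It follows that $\|t\|_2+\sqrt\alpha\|x^0-x\|_2\le C\beta$, and hence $N_2(z^0-z)\le C\beta$.

*Distance from $z^0$ to $z^1$.* By (15), $\|p^1/p^0-1\|_4\le C\beta$ and $\|m'/m-1\|_4\le\beta$. Since $s^1/s^0=(m'/m)(p^0/p^1)$, we also have $\|s^1/s^0-1\|_4\le C\beta$. By (6) and (15),
$$\|x^1-x^0\|_4^2\le(\mu-\mu')^2W\sqrt{n/\alpha}\le\beta^2W/\sqrt\alpha.$$
Combining these bounds with the preceding paragraph, we find that $d=z^1-z$ satisfies $N_4(d)\le C\beta$.

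*The Newton error.* Let $\epsilon=\Delta z-d$ and $\mathcal R=f(x^1)-f(x)-\nabla f(x)d_x$. Equations (4) and (12) give
$$s\epsilon_p+p\epsilon_s=d_pd_s,\qquad \nabla f(x)\epsilon_x-\epsilon_s^-+\epsilon_s^+=\mathcal R .$$
The second equation implies $2\epsilon_p^\top\epsilon_s\ge\alpha\|\epsilon_x\|_2^2-\|\mathcal R\|_2^2/\alpha$. Divide the first by $\sqrt g$ and take squared norms. Using A3 and (16), we obtain
$$N_2(\epsilon)\le C\big(\|d_pd_s\|_2+\|\mathcal R\|_2/\sqrt\alpha\big)\le CK\beta^2 .$$
Thus $N_4(\Delta z)\le C\beta$. A second use of (16) gives $\chi(m')\le CK\beta^2=C\beta_0\beta$. This is at most $\beta/2$ when $\beta_0$ is small enough. □

**Theorem 4.2.** *Let A1–A3 hold. The algorithm is well defined, and each pass through Steps 2–4 halves $\mu$ and $\nu$ in at most*
$$C\big(K^3(1+\lambda/\alpha)\,n\big)^{\frac{\pi}{3\pi-2\theta}} \tag{17}$$
*Newton steps. At the end of each pass, $b<x<c$ and $\|x-x^*\|_2^2\le5n\mu/\alpha$.*

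*Proof.* Consider Step 3, scaled so that $\bar\mu=1$. By Lemma 4.1 the value $\mu'=\mu$ passes the test, so a smallest admissible $\mu'$ exists. If it exceeds $1$, then $\chi(m')=\beta$ by continuity, and so (15) fails. In particular, $\mu'<\mu$.

Summing over the first $k$ such steps and applying Theorem 3.2 gives
$$k\beta\le\big(54(1+\lambda/\alpha)nk^\gamma\big)^{1/3}+n^{1/4}.$$
Hence $k^{3-\gamma}\le CK^3(1+\lambda/\alpha)n$. One further step completes Step 3. Step 4 is symmetric, and (17) follows.

For the error bound, let $p^*,s^*$ belong to the solution of Problem 1.1. Then
$$2n(1+\beta)\mu\ge p^\top s\ge(p-p^*)^\top(s-s^*)\ge\frac\alpha2\|x-x^*\|_2^2-\frac{\|r(z)\|_2^2}{2\alpha}.$$
Since $\|r(z)\|_2^2\le\alpha\beta^2\mu$, the bound follows. □

The shift in A2 improves the exponent when the unsymmetric part is of lower order.

**Corollary 4.3.** *Let A1 and A3 hold, let $n\ge3$, and suppose that for some $\omega>0$,*
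$$|\operatorname{Im}\zeta^*A\zeta|\le\omega\|\zeta\|_2(\operatorname{Re}\zeta^*A\zeta)^{1/2}\qquad\text{for all }\zeta\in\mathbb C^n. \tag{18}$$
*Then each pass takes at most $CK^{3/2}(1+\omega^2/\alpha)^{1/2}\,n^{1/3}(\ln n)^{2/3}$ steps.*

*Proof.* Take $\lambda=\omega^2\ln^2n$. The right-hand side of (18) is at most $\frac{\omega}{2\sqrt\lambda}\operatorname{Re}\zeta^*(A+\lambda I)\zeta$. Thus A2 holds with $\tan\theta=1/(2\ln n)$, and the exponent in (17) is $1/3+\mathcal O(1/\ln n)$. Substitution proves the claim. □

For the upwind convection–diffusion matrix of Test 2 in [17], the Cauchy–Schwarz inequality gives (18) with $\omega=\sqrt2$ on every mesh.

## 5. Worst-case examples

We now take $f(x)=Ax-q$ and $\lambda=0$. For $\Gamma\ge1$ define the neighbourhood
$$\mathcal N_\Gamma=\big\{z:\ r(z)=0,\ p,s>0,\ \max_ip_is_i\le\Gamma\min_ip_is_i\big\}.$$
A polygon in $\mathcal N_\Gamma$ *descends from $1$ to $\underline\mu<1$* if all products $p_is_i$ are at least $1$ at its start and at most $\underline\mu$ at its end.

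Following [1], we bound the number of iterations from below by counting segments. By (14), the algorithm of Section 4 traces a polygon in $\mathcal N_3$ when $f$ is affine. The model also covers methods that pass between exact solutions of (1) while changing $\mu$ and every slack by a bounded factor, since the chords then lie in some $\mathcal N_\Gamma$.

The *shifted Grünwald matrix* of order $2-\gamma$ is defined by
$$A_{ij}=-g_{i-j+1},\qquad \sum_{j\ge0}g_jt^j=(1-t)^{2-\gamma}, \tag{19}$$
with $g_j=0$ for $j<0$. Up to a scalar factor, it is the standard difference approximation [12] of a one-sided fractional derivative. Obstacle problems for such derivatives arise in option pricing [4]. For $\gamma=0$, (19) is $\operatorname{tridiag}(-1,2,-1)$, and for $\gamma=1$ it is an upwind first difference.

**Theorem 5.1.** *For every $\Gamma\ge1$ there are $c_0>0$, $R>1$ and $n_0$, depending only on $\Gamma$, such that the following hold for all $\theta\in[0,\pi/2]$ and $n\ge n_0$.*

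1. *For each integer $1\le M\le\sqrt n$, there is an affine instance of Problem 1.1 satisfying A1 and A2 with $\lambda=0$ for which every polygon in $\mathcal N_\Gamma$ descending from $1$ to $R^{-M}$ has at least $c_0Mn^{\pi/(3\pi-2\theta)}$ segments.*
2. *For $M=1$, the matrix can be taken to be (19).*

Thus both factors in (2) are sharp in the stated range. The rest of this section proves the theorem.

We construct one-sided problems. Let $Q\subset\{1,\dots,n\}$, and let $q\le0$ vanish outside $Q$. A *one-sided polygon* is a polygon in $x$ along which, with $\sigma=Ax-q$:

- $x_i,\sigma_i>0$ for $i\in Q$, and $\sigma_i=0$ for $i\notin Q$;
- the products $x_i\sigma_i$, $i\in Q$, are within a factor $\Gamma$ of one another at each point.

Descent is defined as before, using these products.

**Lemma 5.2.** *Let $A$ be positive definite. Suppose that every one-sided polygon descending from $1$ to $\underline\mu$ has more than $N$ segments. Put $c=\Lambda\mathbf 1$, and let $b_i=0$ on $Q$ and $b_i=-\Lambda$ elsewhere. For sufficiently large $\Lambda$, every polygon in $\mathcal N_\Gamma$ descending from $1$ to $\underline\mu$ also has more than $N$ segments.*

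*Proof.* Otherwise there are such polygons with at most $N$ segments for a sequence $\Lambda\to\infty$. Start each at the last point where its smallest product is $1$. Stop it at the first later point where its largest product is $\underline\mu$. All products then lie in $[\underline\mu/\Gamma,\Gamma]$.

Since $q^\top x\le0$ and $b\le0\le c$,
$$\alpha\|x\|_2^2\le x^\top f(x)\le p^\top s\le2n\Gamma .$$
Thus $x$ is bounded independently of $\Lambda$, and the multipliers of the bounds $\pm\Lambda$ tend to zero. Along a subsequence the $x$-components of the vertices converge. The limit is a descending one-sided polygon with at most $N$ segments, a contradiction. □

Both examples use one observation. Suppose that $(x,\sigma)$ and $(x',\sigma')$ lie on a common segment along which all products are at most $\bar m$. Considering their midpoint gives
$$x_i\sigma_i'\le4\bar m\qquad(i\in Q). \tag{20}$$

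Put $a=1-\gamma$ and
$$k=\big\lfloor(10^{-8}n/\Gamma^2)^{1/(2+a)}\big\rfloor. \tag{21}$$
We take $n_0$ large enough that $k\ge16$. Then $n\le C\Gamma^2k^{2+a}$. Define $\kappa_j$ by
$$\sum_j\kappa_jt^j=t(1-t)^{-1-a}.$$
Thus $\kappa_j=0$ for $j\le0$, and $\kappa_j=\prod_{i=1}^{j-1}(1+a/i)$ for $j\ge1$. The sequence is non-decreasing. From $(1+1/i)^a\le1+a/i\le e^{a/i}$ we get
$$j^a\le\kappa_j\le3j^a\qquad(j\ge1). \tag{22}$$
Below, $c_1$ denotes positive absolute constants.

### Example 1: proof of part 1

Let $S$ be the $k\times k$ lower shift matrix, and define $T=(I-S)^\gamma$ by the binomial series. With $\mathbf j=(1,\dots,k)^\top$, comparison of coefficients shows that $T$ has non-positive off-diagonal entries and that
$$T^{-1}\ge0,\quad T\mathbf 1\ge0,\quad T^\top\mathbf 1\ge0,\quad \mathbf 1^\top T\mathbf 1=\kappa_k,\quad (T\mathbf j)_j=\kappa_j .$$
The matrix $T$ is Toeplitz with symbol $(1-t)^\gamma$. For $|t|=1$, $t\ne1$, this symbol has positive real part and argument at most $\theta$ in modulus. By Parseval's formula, the same holds for $\zeta^*T\zeta$ when $\zeta\ne0$.

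The unknowns are a scalar $\eta$, a vector $\xi\in\mathbb R^N$ and vectors $X^1,\dots,X^M\in\mathbb R^k$. Here $N=n-1-Mk\ge n/2$, and all indices belong to $Q$. For $R\ge8$ put $\mu_r=R^{1-r}$, and define $d_r>0$ by
$$2^rd_r^2=16\Gamma\mu_r.$$
The blocks of $\sigma=Ax-q$ are
$$\begin{aligned}\sigma^r&=2^rT(X^r-\eta\mathbf 1+d_r\mathbf j),\qquad r=1,\dots,M,\\ \sigma^\xi&=2^M(\xi-\eta\mathbf 1),\\ \sigma^\eta&=\eta-\mathbf 1^\top\sigma^\xi+\sum_r2^r\mathbf 1^\top T(\eta\mathbf 1-X^r).\end{aligned} \tag{23}$$
Then $q\le0$, and $A$ has non-positive off-diagonal entries. Its quadratic form is
$$|\eta|^2+2^M\|\xi-\eta\mathbf 1\|_2^2+\sum_r2^r(X^r-\eta\mathbf 1)^*T(X^r-\eta\mathbf 1).$$
Hence A1 and A2 hold.

Consider a one-sided polygon descending from $1$ to $R^{-M}$. For $1\le r\le M+1$, let $t_r$ be the last time at which its smallest product equals $\mu_r$. Then $t_1<\dots<t_{M+1}$, and from $t_r$ onwards all products are at most $\Gamma\mu_r$. Fix $r\le M$ and consider times in $[t_r,t_{r+1}]$.

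*A front that moves by at most one index per segment.* Call $j$ *open* if $\sigma_j^r<2^rd_r/2$. The matrix $(I-S)T^{-1}=(I-S)^{a}$ has unit diagonal and non-positive off-diagonal entries. Applying it to the first line of (23) gives
$$X^r_j-X^r_{j-1}+d_r\le2^{-r}\sigma_j^r\qquad(j\ge2).$$
If $j\ge2$ is open, then $X_{j-1}^r>X_j^r+d_r/2$. Thus $\sigma^r_{j-1}<2\Gamma\mu_r/d_r=2^rd_r/8$, and $j-1$ is also open. The open indices are therefore $1,\dots,J$ for some $J\ge0$, and
$$X_j^r>(J-j)d_r/2\qquad(j\le J). \tag{24}$$
Suppose that two points of one segment had fronts $J$ and $J'\le J-2$. For $j=J-1$, the product of $X^r_j$ at the first point and $\sigma^r_j$ at the second would exceed $2^rd_r^2/4=4\Gamma\mu_r$. This contradicts (20).

*At time $t_r$ we have $J=k$.* Since $T^{-1}\ge0$, every block satisfies $X^i\ge(\eta-kd_i)\mathbf 1$. It suffices to prove $\eta\ge2kd_r$, because then $X^r\ge kd_r\mathbf 1$ and all indices are open.

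Suppose that $\eta<2kd_r$. From $2^M(\xi_j-\eta)^2\le\xi_j\sigma_j^\xi\le\Gamma\mu_r$ we obtain $\xi_j\le3kd_r$. All products are at least $\mu_r$, and $\sigma^\eta>0$. Hence
$$\frac{N\mu_r}{3kd_r}\le\mathbf 1^\top\sigma^\xi<\eta+\kappa_k\sum_{i=1}^M2^i\min\{\eta,kd_i\}\le6k\kappa_k2^rd_r .$$
For the last step, split the sum at $i=r$ and use $2^{i+1}d_{i+1}\le\frac12\,2^id_i$. By (22), it follows that $N<864\Gamma k^{2+a}$. This contradicts (21) and $N\ge n/2$.

*At time $t_{r+1}$ we have $J<k/2$.* Otherwise, (22) and (24) give
$$\frac{n\Gamma\mu_r}{R}\ge x^\top\sigma\ge-q^\top x\ge2^rd_r\sum_j\kappa_jX_j^r\ge8\Gamma\mu_r\sum_{j=1}^{J}j^a(J-j)\ge c_1\Gamma\mu_rk^{2+a}.$$
This is impossible when $R$ is a sufficiently large multiple of $\Gamma^2$.

Each interval $(t_r,t_{r+1})$ therefore contains at least $k/2-1$ vertices. The polygon has at least $M(k/2-1)$ segments. Since $2+a=3-\gamma$, part 1 follows from (21) and Lemma 5.2. □

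For $\theta=0$, this example is a quadratic program over $x\ge0$ with a symmetric M-matrix. The exponent $1/3$ of [15] is therefore optimal for path following in two-sided neighbourhoods, and the polylogarithmic count of [10] cannot be transferred to that path.

### Example 2: proof of part 2

Let $A$ be the matrix (19). Its off-diagonal entries are non-positive, $A\mathbf 1\ge0$, and $A_{ij}=0$ for $j>i+1$. On the unit circle its symbol is $(1-\bar t)(1-t)^a$, whose argument is $-\gamma\arg(1-t)$. Thus A1 and A2 hold. Its inverse is
$$G_{ij}=\frac{\kappa_i\,\kappa_{n+1-j}}{\kappa_{n+1}}-\kappa_{i-j}. \tag{25}$$
Indeed, this expression vanishes for $i\le0$ and $i=n+1$, and $\sum_lg_{i+1-l}\kappa_{l-j}$ equals $1$ for $i=j$ and $0$ otherwise. In particular, $0\le G_{ij}\le\kappa_i$.

We use the following maximum principle. Let $I$ be an index set and $\bar x\ge0$. Suppose that $x_l\le\bar x$ whenever $l\notin I$ and $A_{il}\ne0$ for some $i\in I$. The signs of the entries and row sums give $A_{II}(x_I-\bar x\mathbf 1)\le(Ax)_I$, and hence
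$$x_I\le\bar x\mathbf 1+A_{II}^{-1}(Ax)_I. \tag{26}$$

Put $w=\lfloor n/(2k)\rfloor$ and
$$P=\{w,2w,\dots,kw\},\qquad P'=\{i:n/2<i\le3n/4\},\qquad Q=P\cup P'.$$
Let $q_i=-F$ on $P$ and $q_i=0$ elsewhere, where $F=(108\Gamma/w^a)^{1/2}$. Set $\varepsilon=Fw^a/12$, so that $\varepsilon F=9\Gamma$.

Consider a one-sided polygon descending from $1$ to $1/R$. Start it at the last point where its smallest product is $1$. All products are then at most $\Gamma$. Write $X_j=x_{jw}$ and $Y_j=\max_{1\le i\le j}X_i$, with $Y_0=0$. Call $j$ *open* if $\sigma_{jw}<F/2$. Any $j$ with $X_j\ge\varepsilon$ is open.

*The front.* Suppose that $0\le j_0<j<j_1\le k$ and that all indices strictly between $j_0$ and $j_1$ are open. Apply (26) to
$$I=\{1,\dots,j_1w-1\}\setminus\{w,2w,\dots,j_0w\}$$
with $\bar x=\max\{Y_{j_0},X_{j_1}\}$. On $I$, the vector $Ax$ is at most $-F/2$ at points of $P$ and vanishes elsewhere. Bound $A_{II}^{-1}$ below by the inverse of the principal submatrix on the interval $(j_0w,j_1w)$. That inverse is given by (25) for the shorter interval. Using (22), we obtain
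$$\max\{Y_{j_0},X_{j_1}\}\ge X_j+2\varepsilon\sum_{i=j}^{j_1-1}\Big(\frac{(j-j_0)(j_1-i)}{j_1-j_0}\Big)^a . \tag{27}$$
In particular, every open $j<k$ satisfies
$$\max\{Y_{j-1},X_{j+1}\}\ge X_j+\varepsilon. \tag{28}$$

Let $J$ be the first index with $X_J\ge\varepsilon$, and put $J=k+1$ if there is none. By (28), no $j\le J-2$ is open. Induction using (28) also shows that every $j\ge J$ is open and satisfies $X_j=Y_j\ge\varepsilon$.

If two points of one segment had fronts $J$ and $J'\ge J+2$, then $x_{Jw}\sigma'_{Jw}\ge\varepsilon F/2>4\Gamma$, contrary to (20). So the front again moves by at most one index per segment.

*At the start we have $J=1$.* Apply (26) with $\bar x=(\Gamma n^{1+a})^{1/2}$ and $I=\{i:x_i>\bar x\}$. On $I$ we have $Ax\le\sigma\le\Gamma/\bar x$, and $G_{ij}\le3n^a$. Therefore $x\le4\bar x\mathbf 1$, and so $\sigma_i\ge1/(4\bar x)$ on $P'$.

Moreover, $|P'|\ge n/5$, and (22) and (25) give $G_{wi}\ge\kappa_w/12$ for $i\in P'$. Since $x=G(\sigma+q)$,
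$$X_1\ge\kappa_w\Big(\frac{n}{240\,\bar x}-kF\Big).$$
From $w\ge n/(4k)$ and (21),
$$(2kF)^2\le1728\,\Gamma k^{2+a}n^{-a}\le\Big(\frac{n}{240\,\bar x}\Big)^2 .$$
Hence $X_1\ge\kappa_wkF\ge\varepsilon$.

*At the end we have $J>k/2$.* Otherwise, apply (27) with $j_0=J$ and $j=\lfloor(j_0+j_1)/2\rfloor$ for each $j_1\in[3k/4,k]$. This gives $X_{j_1}\ge c_1\varepsilon k^{1+a}$. Consequently,
$$\frac nR\ge x^\top\sigma\ge F\sum_jX_j\ge c_1\Gamma k^{2+a},$$
which is impossible when $R$ is sufficiently large in terms of $\Gamma$.

The polygon therefore has at least $k/2-1$ segments. Lemma 5.2 completes the proof of Theorem 5.1. □

## 6. Conclusions

For affine double obstacle problems with a positive definite M-matrix of sector half-angle $\theta$, following the interior penalty path in a two-sided neighbourhood has the exact worst-case exponent $\pi/(3\pi-2\theta)$. An alternating Newton method attains it with one M-matrix per step. The same upper bound holds for nonlinear problems under A1–A3, with a constant depending on $K$. The shifted Grünwald matrix of order $\varrho\in[1,2]$ is extremal, with exponent $1/(1+\varrho)$.

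The upper bound uses the alternation of the two parameters, and we have not proved it for methods that keep $\mu=\nu$ throughout. The lower bounds do not cover neighbourhoods that bound the products only from below. The obstacle in Example 2 oscillates with the mesh, so fixed smooth data may require fewer steps.
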